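# How far the delta method can understate the variance of a spatial average: Sharp limits for unequal weights and homogeneous correlated fields

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations are missing at random, the variance of a weighted spatial average is usually approximated by the first-order delta method. For uniform weights, Seshadri and Pal Majumder showed that this approximation is conservative for sufficiently correlated fields. We determine how far that conclusion can fail for unequal weights. Sites report independently, with a common probability $\alpha$, and independently of the field, which has equal site means, equal site variances and nonnegative correlations. First, in every network the exact variance is at most $2-\alpha$ times the approximation. The relative excess is thus at most the expected fraction $1-\alpha$ of missing data, and no smaller multiple of that fraction is valid for all $\alpha$. For uncorrelated or equicorrelated sites we find the exact worst factor at each $\alpha$; its supremum is about $1.386$. Second, the contribution of missing data is at most four times its first-order estimate, and four is optimal at every $\alpha<1$. Third, for large networks we find the exact worst factor for this contribution when the ratio of the largest to the smallest weight is bounded. Conservativeness under persistent correlation survives below the ratio $4/3$ and can fail above it.

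**Keywords:** Ratio estimator; Delta method; Missing completely at random; Unequal weights; Spatial dependence; Sharp inequalities

## 1. Introduction

An average over an incomplete observing network is formed by rescaling the weights of the sites that report. Its denominator is therefore random, and its variance is commonly replaced by that of a linearization [1, 2]. In an uncertainty statement the direction of the resulting error matters, because an approximation that is too small gives intervals that are too narrow.

Seshadri and Pal Majumder [3], following [2, 4], analysed the Taylor truncations of this variance. They bound the absolute truncation error for bounded fields. For uniform weights they also find its sign: under sufficient spatial correlation, the first-order approximation overstates both the variance and the part of it caused by missing data. For unequal weights they give no guarantee on the sign or the relative size of the error, and they recommend checking concentrated weights by enumeration or simulation.

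Related questions have been studied for other ratios. Error bounds under simple random sampling go back to [5]. With uniform weights the problem reduces to inverse binomial moments, for which there are expansions [6] and finite-sample bounds [7]. For i.i.d. weights, the expected sum of squared normalized weights is studied in [8, 9], and a universal bound for its entropy analogue is given in [10]. The closest finite-sample result known to us is Theorem 2.1 of Agapiou et al. [11], on self-normalized importance sampling. Adapted to the present setting, its argument bounds the exact variance by four times the first-order approximation (Proposition 2.3).

We use the model of [3]. Site $i\in\{1,\dots,N\}$ has value $r_i$ and weight $\beta_i>0$, with $\sum_i\beta_i=1$. The reporting indicators $s_i$ are i.i.d. Bernoulli$(\alpha)$, with $0<\alpha<1$, and are independent of the field. We call the field *homogeneous* if
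$$
\mathbf E r_i=m,\qquad \operatorname{Var}(r_i)=\sigma^2>0\qquad\text{for all } i,
$$
and write $c_{ij}$ for its correlations. Any second-order stationary field is homogeneous, wherever the sites are placed. The spatial average is
$$
\widehat r=\frac1S\sum_i\beta_is_ir_i,\qquad S=\sum_i\beta_is_i .
$$
As in the exact formulas of [3], we set $\widehat r$ equal to the weighted mean of the site means when no site reports.

Let $\bar r=\sum_i\beta_ir_i$ and $W_k=\sum_i\beta_i^k$. For a homogeneous field, the first-order approximation of [2, 3] is
$$
\mu_2^{(0,1)}=\operatorname{Var}(\bar r)+\rho^2\sigma^2,\qquad \rho^2=\frac{1-\alpha}{\alpha}W_2. \tag{1.1}
$$
It therefore estimates the *contribution of missing data*, $\operatorname{Var}(\widehat r)-\operatorname{Var}(\bar r)$, by $\rho^2\sigma^2$.

For homogeneous fields with nonnegative correlations, we prove the following.

1. In every network, $\operatorname{Var}(\widehat r)\le\{1+(1-\alpha)\}\mu_2^{(0,1)}$, and the coefficient of $1-\alpha$ is optimal (Theorem 2.1).
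2. For uncorrelated or equicorrelated sites, the worst factor at each $\alpha$ is given by an explicit inverse binomial moment (Theorem 2.2).
3. The contribution of missing data is at most $4\rho^2\sigma^2$. The constant is optimal at every $\alpha$, even as $\rho\to0$ (Theorem 3.1).
4. When the weights differ by a factor of at most $q$, the optimal constant as $\rho\to0$ is an explicit function of $q$. It exceeds one exactly when $q>4/3$ (Theorem 3.2).

No boundedness of the field or decay of correlations is assumed. One constant is left undetermined: at a fixed $\alpha$, the worst factor for the total variance under general nonnegative correlations is only located between those in items 1 and 2.

Section 2 treats the total variance and Section 3 the contribution of missing data. Section 4 evaluates the constants, and Section 5 discusses their use. The proofs are in Appendices A–D.

## 2. Understatement of the total variance

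### 2.1 A bound for every network

**Theorem 2.1 (The excess is at most the missing fraction).** *For every $N$, all weights, and every homogeneous field with $c_{ij}\ge0$,*
$$
\operatorname{Var}(\widehat r)\le(2-\alpha)\,\mu_2^{(0,1)} .
$$
*If $\theta<1$, the inequality with factor $1+\theta(1-\alpha)$ is false for all $\alpha$ sufficiently close to one.*

The proof is in Appendix B. It uses no Taylor expansion, so the divergence of the series for $\alpha\le\frac12$ found in [3] plays no role.

The idea is that both variances are averages of the conditional variance given the reporting pattern. The exact variance is the plain average, while the approximation weights each pattern by $(S/\alpha)^2$. We remove the two factors of $S/\alpha$ one at a time. Each removal has a cost, measured by the effect of deleting one reporting site, and Lemma B.1 shows that the two costs cannot both be large.

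### 2.2 The exact worst case for uncorrelated and equicorrelated sites

Let $K_n\sim\mathrm{Binomial}(n,\alpha)$ and $\Pi_t\sim\mathrm{Poisson}(t)$, and define
$$
f_\alpha(n)=\mathbf E\frac1{\max(K_n,1)},\qquad
C(\alpha)=\sup_{n\in\mathbb N}\alpha n f_\alpha(n),\qquad
C_*=\sup_{t>0}\mathbf E\frac t{\max(\Pi_t,1)} .
$$
Numerically, $C_*\approx1.386$. The quantity $1/W_2$ below is Kish's effective number of sites [12].

**Theorem 2.2 (Extremal networks).** *Let the field be homogeneous.*

*(i) For uncorrelated sites and each integer $n\ge1$, the supremum of $\operatorname{Var}(\widehat r)/\sigma^2$ over all networks with $1/W_2\ge n$ is $f_\alpha(n)$.*

*(ii) The supremum of $\operatorname{Var}(\widehat r)/\mu_2^{(0,1)}$ over all networks with uncorrelated sites is $C(\alpha)$. It is unchanged if a common correlation $c\in[0,1]$ is allowed.*

*(iii) $C(\alpha)\le C_*$, and $C(\alpha)\to C_*$ as $\alpha\to0$.*

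The proof is in Appendix C. A nearly extremal network has $n$ equally weighted sites and a reserve of sites with rapidly decreasing weights. The reserve hardly changes $W_2$. When all the main sites are absent, however, it makes the average depend on essentially one observation.

### 2.3 The role of the assumptions

**Proposition 2.3 (Both assumptions are needed).**

*(i) For homogeneous fields with correlations of either sign, $\operatorname{Var}(\widehat r)\le4\mu_2^{(0,1)}$, and no smaller constant is valid for all $\alpha$.*

*(ii) If the site variances may differ, $\operatorname{Var}(\widehat r)/\mu_2^{(0,1)}$ is unbounded at every $\alpha$, even for two uncorrelated sites.*

The proof is at the end of Appendix D.

## 3. Understatement of the contribution of missing data

For a strongly correlated field, most of the variance is present even with complete reporting. A more demanding measure of the approximation is then
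$$
Q=\frac{\operatorname{Var}(\widehat r)-\operatorname{Var}(\bar r)}{\rho^2\sigma^2},
$$
the true contribution of missing data divided by its estimate. The approximation is conservative exactly when $Q\le1$.

Two averages of the covariances $\operatorname{Cov}(r_i,\bar r)$ govern $Q$:
$$
\bar v=\sum_i\beta_i\frac{\operatorname{Cov}(r_i,\bar r)}{\sigma^2}=\frac{\operatorname{Var}(\bar r)}{\sigma^2},
\qquad
\chi=\sum_i\frac{\beta_i^2}{W_2}\frac{\operatorname{Cov}(r_i,\bar r)}{\sigma^2}.
$$
They coincide when the weights are uniform.

**Theorem 3.1 (A sharp factor of four).** *For every network and every homogeneous field, $Q\le4(1-\chi)$. In particular, nonnegative correlations give*
$$
\operatorname{Var}(\widehat r)-\operatorname{Var}(\bar r)\le4\rho^2\sigma^2 .
$$
*At each $\alpha\in(0,1)$ the constant in this last inequality is optimal, even among networks with arbitrarily small $\rho$.*

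Approaching four requires very unequal weights. To describe moderately unequal weights, define for $q\ge1$
$$
\Gamma(q)=\max_{0\le b\le1}\;b^2\left(3-\frac4{b+q(1-b)}\right).
$$
Then $\Gamma(q)=0$ for $q\le4/3$ and $\Gamma(q)>0$ for $q>4/3$. Taking $b=1-q^{-1/2}$ shows that $\Gamma(q)\to3$ as $q\to\infty$.

**Theorem 3.2 (Bounded weight ratio).** *Fix $\alpha\in(0,1)$ and $q\ge1$. Consider homogeneous fields with $c_{ij}\ge0$, on networks with $\max_i\beta_i\le q\min_i\beta_i$.*

*(i) The supremum of $Q$ over such fields and networks with $\rho\le\varepsilon$ tends to $1+\Gamma(q)$ as $\varepsilon\to0$.*

*(ii) Suppose $q<4/3$. Along every sequence with $\rho\to0$ and $\liminf\bar v>0$, the first-order approximation is eventually conservative.*

*(iii) Suppose $q>4/3$. There is a sequence with $\rho\to0$ and $\lim\bar v>0$ along which $\lim Q>1$.*

Both theorems are proved in Appendix D. The mechanism is visible in the expansion
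$$
Q=1+3\bar v-4\chi+\mathcal O(\rho), \tag{3.1}
$$
whose remainder we bound uniformly over weights and correlations. For uniform weights the leading term is $1-\bar v$, as in [3, Section 3.5].

With unequal weights, $\bar v$ and $\chi$ can be separated. A cluster of many lightly weighted, strongly correlated sites makes $\bar v$ large. Isolated sites with larger weights dominate $W_2$ and keep $\chi$ small.

**Remark 3.3 (Stationary examples).** For fixed weights, all the variances above are continuous in the correlation matrix. The matrices that show sharpness in our four theorems are limits of $c_{ij}=e^{-|d_i-d_j|}$, obtained by moving locations $d_i$ on a line together or apart. The sharpness statements therefore also hold for a stationary field with exponential covariance.

## 4. Numerical illustrations

Table 1 brackets the worst factor for the total variance under nonnegative correlations.

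| $\alpha$ | 0.9 | 0.75 | 0.5 | 0.25 | $\to0$ |
|---|---|---|---|---|---|
| Maximizing $n$ in $C(\alpha)$ | 2 | 3 | 5 | 12 | about $3.27/\alpha$ |
| Lower bound $C(\alpha)$ | 1.071 | 1.143 | 1.233 | 1.315 | 1.386 |
| Upper bound $2-\alpha$ | 1.10 | 1.25 | 1.50 | 1.75 | 2 |

*Table 1. Bounds on the supremum of $\operatorname{Var}(\widehat r)/\mu_2^{(0,1)}$. The lower bound is exact for uncorrelated and equicorrelated sites.*

Each value at fixed $\alpha$ requires only finitely many steps of the recursion (C.2). Indeed, a bound $M>1$ on $\alpha nf_\alpha(n)$ passes from $n-1$ to $n$ once $n-1\ge(1-\alpha)M/\{\alpha(M-1)\}$.

Table 2 gives the worst factor for the contribution of missing data.

| Weight ratio $q$ | $\le4/3$ | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $1+\Gamma(q)$ | 1 | 1.085 | 1.444 | 2.009 | 4 |

*Table 2. The exact limiting supremum of $Q$, which does not depend on $\alpha$.*

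For a concrete case, place eight ninths of the sites in one perfectly correlated cluster and let the others be independent. With uniform weights, $Q\to17/81$, so the approximation is very conservative. If each isolated site instead receives four times the weight of a clustered site, then $Q\to13/9$. Downweighting clustered gauges can thus reverse the sign of the error.

## 5. Discussion and conclusions

For homogeneous fields with nonnegative correlations, Theorems 2.1 and 3.1 give
$$
\operatorname{Var}(\widehat r)\le\min\Big\{(2-\alpha)\mu_2^{(0,1)},\ \operatorname{Var}(\bar r)+4(1-\chi)\rho^2\sigma^2\Big\}.
$$
This guarantee uses the same field statistics as the first-order approximation. It holds for small networks, low availability and concentrated weights, and it needs no simulation. The conservativeness found in [3], on the other hand, depends on the weights being close to uniform. Small $\rho$ and strong correlation do not ensure it.

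Three limitations remain. The bounds concern understatement only. They require homogeneity, so they do not apply directly to a field such as rainfall with strongly varying site variances. Finally, the gap in Table 1 is open. It is $\mathcal O((1-\alpha)^2)$ as $\alpha\to1$, and we know of no nonnegatively correlated homogeneous field that exceeds $C(\alpha)$.

## Appendix A. Tools used in the proofs

Write $a=1-\alpha$, and normalize a homogeneous field so that $m=0$ and $\sigma=1$. For a reporting pattern $\mathbf s$, put
$$
T=\sum_{i,j}c_{ij}\beta_i\beta_js_is_j,\qquad \varphi=T/S^2,
$$
with $\varphi=0$ when $S=0$. Then $\varphi=\operatorname{Var}(\widehat r\mid\mathbf s)\in[0,1]$, and $\varphi$ is unchanged by rescaling the weights. Define
$$
v_k=\mathbf E\big[(S/\alpha)^k\varphi\big],\qquad k=0,1,2 .
$$
Thus $v_0=\operatorname{Var}(\widehat r)$ and $v_2=\mathbf ET/\alpha^2=\mu_2^{(0,1)}$.

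**Deleting a site from a pattern.** Let $\mathbf s\setminus i$ be $\mathbf s$ with $s_i$ set to zero. For any function $Z$ of the pattern,
$$
\mathbf E[(\alpha-S)Z]=a\,\mathbf E\sum_i\beta_is_i\{Z(\mathbf s\setminus i)-Z(\mathbf s)\}. \tag{A.1}
$$
This is the Bernoulli covariance identity familiar from the Stein–Chen method [13]. Both sides equal $\alpha a\sum_i\beta_i\mathbf E[Z|_{s_i=0}-Z|_{s_i=1}]$.

**Deleting a site from the network.** A superscript $(i)$ refers to the network without site $i$, with its weights renormalized. The empty network has $v_0=0$. Multiplying $1=S+\sum_i\beta_i(1-s_i)$ by $\varphi$ and averaging gives
$$
v_0=\alpha v_1+a\sum_i\beta_iv_0^{(i)}. \tag{A.2}
$$

**Effective sizes.** Let $n=1/W_2$ and $\nu=1/v_2=(\mathbf ES)^2/\mathbf ET$, both taken as zero for the empty network. If all $c_{ij}\ge0$, then
$$
n^{(i)}\ge n-1,\qquad \nu^{(i)}\ge\nu-\alpha. \tag{A.3}
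$$
For $N=1$ these are equalities. Otherwise both follow from $(x+y)^2/(u+v)\le x^2/u+y^2/v$. For the second, note that before renormalization the deletion lowers $\mathbf ES$ by $\alpha\beta_i$ and lowers $\mathbf ET$ by at least $\alpha\beta_i^2$.

## Appendix B. Why the excess is at most the missing fraction (Theorem 2.1)

Fix a nonempty pattern, and let $w_i=\beta_i/S$ for its reporting sites. Write $\varphi_i=\varphi(\mathbf s\setminus i)$. With sums taken over reporting sites, define the two costs
$$
A=\sum_iw_i\varphi_i-\varphi,\qquad B=\sum_iw_i(1-w_i)\varphi_i-\varphi .
$$
Set $A=B=0$ on the empty pattern. Applying (A.1) to $Z=\varphi$ and to $Z=S\varphi$ gives
$$
v_0-v_1=\frac a\alpha\,\mathbf E[SA],\qquad v_1-v_2=\frac a{\alpha^2}\,\mathbf E[S^2B]. \tag{B.1}
$$

**Lemma B.1 (The two costs).** *If $0\le c_{ij}\le1$ and $c_{ii}=1$, then on every pattern*
$$
B\le\varphi/8,\qquad A+2B_+\le\varphi,
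$$
*where $B_+=\max(B,0)$.*

**Proof.** The empty pattern is trivial, and a single reporting site gives $A=B=-1$. Otherwise put
$$
\omega_i=\frac{w_i}{1-w_i},\qquad \Omega=\sum_iw_i\omega_i,\qquad t=\min(\Omega,1/\Omega),\qquad o_i=\sum_{j\ne i}c_{ij}w_j\ge0 .
$$
Deleting site $i$ gives
$$
(1-w_i)^2\varphi_i=\varphi-w_i^2-2w_io_i. \tag{B.2}
$$

*The first cost.* Since $1/(1-w_i)=1+\omega_i$, Eq. (B.2) implies
$$
\varphi_i-\varphi\le2\varphi\omega_i-(1-\varphi)\omega_i^2 .
$$
By Jensen's inequality, $A\le2\varphi\Omega-(1-\varphi)\Omega^2$. Also $A\le1-\varphi$, because $\varphi_i\le1$. Together these give $A(1+\Omega^2)\le2\varphi\Omega$, that is,
$$
\varphi-A\ge\varphi\,\frac{(1-t)^2}{1+t^2}. \tag{B.3}
$$

*The second cost.* By (B.2), $(1-w_i)\varphi_i-\varphi=\omega_i(\varphi-w_i-2o_i)$. Substituting $\varphi=\sum_jw_j^2+\sum_jw_jo_j$ yields $B=P-H$, where
$$
P=\sum_{i\ne j}c_{ij}w_iw_j(\Omega-\omega_i-\omega_j),\qquad H=\sum_iw_i^2(\omega_i-\Omega).
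$$
Let
$$
\delta=\sum_iw_i(\Omega-\omega_i)_+=\sum_iw_i(\omega_i-\Omega)_+ .
$$
We have $\Omega-\omega_i-\omega_j\le(\Omega-\omega_i)_+(\Omega-\omega_j)_+/\Omega$. Indeed, if both factors are positive, the right side exceeds the left by $\omega_i\omega_j/\Omega$, and otherwise the left side is nonpositive. Hence
$$
P\le\delta^2/\Omega. \tag{B.4}
$$
Since $\sum_iw_i(\omega_i-\Omega)=0$, we may subtract $\Omega/(1+\Omega)$ from one factor $w_i=\omega_i/(1+\omega_i)$ in $H$. The Cauchy–Schwarz inequality and (B.4) then give
$$
H=\sum_i\frac{w_i(\omega_i-\Omega)^2}{(1+\omega_i)(1+\Omega)}
\ge\frac{(2\delta)^2}{(1+\Omega)^2}\ge\frac{4\Omega P}{(1+\Omega)^2}.
$$
Therefore $B\le P(1-t)^2/(1+t)^2$.

We next show that $P\le\varphi t$. If $\Omega\le1$, this follows directly from the definition of $P$. If $\Omega>1$, at most one site has $\omega_i>\Omega$, since such a site has $w_i>\frac12$. Either there is none and $\delta=0$, or for that site
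$$
\delta=w_i(\omega_i-\Omega)\le w_i\omega_i(1-w_i)=w_i^2\le\varphi\le1 .
$$
In both cases (B.4) gives $P\le\varphi/\Omega$. We conclude that
$$
B_+\le\varphi\,\frac{t(1-t)^2}{(1+t)^2}. \tag{B.5}
$$

*Combining the bounds.* The inequality $(1-3t)^2\ge0$ is equivalent to $t(1-t)/(1+t)^2\le\frac18$, so (B.5) proves the first claim. The second follows from (B.3) and (B.5), because $2t/(1+t)^2\le\frac12\le1/(1+t^2)$ for $0<t\le1$. $\square$

**Availability at least $2/3$.** From (B.1), the lemma and $S\le1$,
$$
v_0\le(1+a)v_1-\frac{2a}\alpha\mathbf E[SB_+],\qquad
v_1\le v_2+\frac a{\alpha^2}\mathbf E[SB_+].
$$
When $\alpha\ge\frac23$ we have $(1+a)/\alpha\le2$. Substituting the second inequality into the first then gives $v_0\le(1+a)v_2$.

**Availability at most $2/3$.** Put $\kappa=1+a/8$. By (B.1) and the lemma, $v_1\le\kappa v_2$, and $v_1\le1$ because $\varphi\le1$. Thus $v_1\le g(\nu)$, where $g(z)=\kappa/\max(z,\kappa)$ for real $z$.

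Let $G$ have the distribution $\mathbf P(G=j)=\alpha a^j$, $j\ge0$, and set
$$
F(z)=\mathbf E\,g(z-\alpha G).
$$
This function is nonnegative and nonincreasing, and $F(z)=\alpha g(z)+aF(z-\alpha)$. Induction on $N$, using (A.2) and (A.3), gives $v_0\le F(\nu)$. It remains to prove
$$
zF(z)\le1+a\qquad(z>0). \tag{B.6}
$$

First suppose $z\le\kappa+\frac76$. For $u\ge0$ we have $zg(z-u)\le\min(z,\kappa+u)$. Since $\mathbf E[\alpha G]=a$, it follows that
$$
zF(z)\le\kappa+a-\mathbf E\big(\alpha G-\tfrac76\big)_+ .
$$
Take $k=\lfloor1/\alpha\rfloor$. The event $G\ge k+1$ has probability $a^{k+1}$, and on it $\alpha G$ has conditional mean $1+k\alpha$. Hence
$$
\mathbf E\big(\alpha G-\tfrac76\big)_+\ge a\cdot a^k\big(k\alpha-\tfrac16\big).
$$
If $k=1$, then $\frac12<\alpha\le\frac23$ and $a(\alpha-\frac16)\ge\frac16$. If $k\ge2$, then $a^k\ge(1-1/k)^k\ge\frac14$ and $k\alpha\ge\frac23$. In both cases the expectation is at least $a/8$, which proves (B.6) in this range.

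Now suppose $z>\kappa+\frac76$ and that (B.6) holds at $z-\alpha$. Then
$$
zF(z)\le\alpha\kappa+a(1+a)\frac z{z-\alpha}.
$$
The right side is at most $1+a$ exactly when $z-1\ge8\kappa/7$. This condition holds, since $z-1>\kappa+\frac16$ and $\kappa<\frac76$. Induction in steps of length $\alpha$ proves (B.6) for all $z>0$.

**Optimality.** Two uncorrelated sites with equal weights have $v_0=2\alpha a+\alpha^2/2$ and $v_2=1/(2\alpha)$. Thus
$$
v_0/v_2=1+a-5a^2+3a^3,
$$
which exceeds $1+\theta a$ for all small $a$ whenever $\theta<1$. $\square$

## Appendix C. Why equal weights with a reserve are extremal (Theorem 2.2)

Assume first that the sites are uncorrelated. Let $\ell$ be the piecewise linear function with $\ell(k)=1-a^k$ at the nonnegative integers. It is concave, and $\ell(0)=0$.

**The first reporting site.** We show that
$$
\alpha v_1\le\ell(n)/n. \tag{C.1}
$$
Order the sites by independent exponential clocks with rates $\beta_i$, independent of reporting. This is the standard construction of weighted sampling without replacement [14, 15]. Let $p_k$ be the expected weight of the $k$th site. Then $p_1=1/n$ and $\sum_kp_k=1$.

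The $p_k$ are nonincreasing. This known fact follows, for $N\ge2$, from
$$
p_1-p_2=\sum_{i<j}\beta_i\beta_j(\beta_i-\beta_j)\left(\frac1{1-\beta_i}-\frac1{1-\beta_j}\right)\ge0,
$$
and from the same calculation conditional on the first $k-1$ sites.

Given a nonempty pattern, the first reporting site in this order is $i$ with probability $\beta_is_i/S$. Its conditional expected weight is therefore $S\varphi$, and so
$$
\alpha v_1=\sum_k\alpha a^{k-1}p_k .
$$
The coefficients decrease, while $0\le p_k\le1/n$ and $\sum_kp_k=1$. The sum is largest when the earliest $p_k$ are as large as these constraints allow, which gives (C.1).

**The upper bound in (i).** Define $f(z)=1$ on $[0,1]$, and
$$
f(z)=\ell(z)/z+af(z-1)\qquad(z\ge1). \tag{C.2}
$$
The two definitions agree at $z=1$. Since $\ell(z)/z$ is nonincreasing, so is $f$. Induction on $N$, using (A.2), (A.3) and (C.1), gives $v_0\le f(n)$.

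For $n$ equal weights, (C.1) is an equality and $v_0+a^n=f_\alpha(n)$. By (A.2), $f_\alpha$ satisfies (C.2) with $f_\alpha(0)=1$. Hence $f=f_\alpha$ at the integers.

**Sharpness in (i).** Take $n$ unnormalized weights equal to one, and add the weights $\varepsilon,\varepsilon^2,\dots,\varepsilon^M$, with $0<\varepsilon<1$. If the added weights have sum $d$, then
$$
1/W_2\ge(n+d)^2/(n+d)\ge n,
$$
and $1/W_2\to n$ as $\varepsilon\to0$. In this limit $\varphi\to1/k$ when $k\ge1$ main sites report, and $\varphi\to1$ when only reserve sites report. Thus $v_0\to f_\alpha(n)-a^{n+M}$. Now let $M\to\infty$.

**Part (ii).** Since $v_2=1/(\alpha n)$, these examples give the lower bound $C(\alpha)$. For the upper bound, it suffices to show that $zf(z)$ is convex on each interval $[k,k+1]$ with $k\ge1$. On this interval,
$$
zf(z)=a^kz+\sum_{j=0}^{k-1}a^j\left\{\ell(z-j)+j\,\frac{\ell(z-j)}{z-j}\right\}.
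$$
Here $\ell(z-j)=u_j+u_j'(z-j)$ is affine, and $u_j\ge0$ by concavity of $\ell$. Every term is therefore convex, and the maximum occurs at an integer.

With a common correlation $c$, the exact variance is at most $c+(1-c)v_0$ and the approximation equals $c(1+\rho^2)+(1-c)v_2$, where $v_0,v_2$ are the uncorrelated values. Jensen's inequality gives $f_\alpha(n)\ge1/(1+\alpha n)$, so $C(\alpha)\ge1$. The same bound follows.

**Part (iii).** Write $a=e^{-h}$, $t=nh$, and
$$
\psi(z)=\frac{e^z-1}z=\int_0^1e^{zu}\,du .
$$
Iterating (C.2) gives $f_\alpha(n)=e^{-t}\{1+h\sum_{j=1}^n\psi(jh)\}$. For $y\ge0$ we have $\psi(z-y)\ge e^{-y}\psi(z)$, so $\alpha\psi(jh)\le\int_{(j-1)h}^{jh}\psi$. Using also $\alpha\le h$,
$$
\alpha nf_\alpha(n)\le te^{-t}\left\{1+\int_0^t\psi(z)\,dz\right\}=\mathbf E\frac t{\max(\Pi_t,1)} .
$$
Thus $C(\alpha)\le C_*$. Conversely, fix $t>0$ and take $n=\lceil t/\alpha\rceil$. As $\alpha\to0$, $K_n$ converges in distribution to $\Pi_t$. Hence $\liminf_{\alpha\to0}C(\alpha)\ge C_*$. $\square$

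## Appendix D. Why the constants are 4 and 4/3 (Theorems 3.1 and 3.2), and why the assumptions are needed (Proposition 2.3)

**An exact identity.** Let the field be homogeneous, and put $x=S/\alpha-1$, so that $\mathbf Ex^2=\rho^2$. From $1-(1+x)^2=-2x(1+x)^2+x^2(3+2x)$ we obtain
$$
v_0-v_2=-2\alpha^{-2}\mathbf E[Tx]+\mathbf E[\varphi x^2(3+2x)].
$$
Identity (A.1) and independence give
$$
\alpha^{-2}\mathbf E[Tx]=\frac a{\alpha^2}W_3+\frac{2a}\alpha\sum_{i\ne j}\beta_i^2\beta_jc_{ij},
\qquad
\mathbf Ex^3=\frac{a(1-2\alpha)}{\alpha^2}W_3 .
$$
The difference between these two quantities is $2\rho^2\chi$. Since $v_2=\bar v+\rho^2$, it follows that
$$
v_0-\bar v=4\rho^2(1-\chi)-\mathbf E\big[(1-\varphi)x^2(3+2x)\big]. \tag{D.1}
$$
The last expectation is nonnegative, because $\varphi\le1$ and $x\ge-1$. Nonnegative correlations give $\chi\ge0$. This proves both inequalities in Theorem 3.1.

**The uniform expansion.** Choose unit vectors $e_i$ with $\langle e_i,e_j\rangle=c_{ij}$, and put $L=\alpha^{-1}\sum_i\beta_is_ie_i$. Then
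$$
\|L\|=(1+x)\sqrt\varphi,\qquad \|\mathbf EL\|=\sqrt{\bar v},\qquad \mathbf E\|L-\mathbf EL\|^2=\rho^2 .
$$
It follows that $|\sqrt\varphi-\sqrt{\bar v}|\le|x|+\|L-\mathbf EL\|$, and hence $\mathbf E(\varphi-\bar v)^2\le16\rho^2$. Independence also gives
$$
\mathbf Ex^4\le3\rho^4+a\alpha^{-3}W_4\le\{3+(\alpha a)^{-1}\}\rho^4 .
$$
By the Cauchy–Schwarz inequality, the expectation in (D.1) equals $3(1-\bar v)\rho^2+\mathcal O(\rho^3)$. This proves (3.1), with a constant that depends only on $\alpha$.

**The upper bound for weight ratio $q$.** Put $y_i=\beta_i/W_2$. Let $Y,Y'$ be the values of $y_i$ at two sites drawn independently with probabilities $\beta_i$. Then $\mathbf EY=1$, and $Y\in[y,qy]$, where $y=\min_iy_i$. In particular $qy\ge1$. Since $0\le c_{ij}\le1$,
$$
3\bar v-4\chi=\sum_{i,j}c_{ij}\beta_i\beta_j(3-2y_i-2y_j)\le\mathbf E(3-2Y-2Y')_+. \tag{D.2}
$$

The integrand is convex in each variable. Its expectation cannot decrease if each variable is replaced by one with the same mean supported on $\{y,qy\}$. Let $b$ be the mass at $y$, so that $y=1/\{b+q(1-b)\}$. The right side of (D.2) is then at most
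$$
U=b^2(3-4y)_++2b(1-b)\{3-2(1+q)y\}_+ .
$$

If $(1+q)y\ge\frac32$, then $U\le\Gamma(q)$ by definition. Otherwise $y<\frac12$ and $q>2$. Using $(1-b)qy=1-by$, we then find
$$
U=2b(1-2y)-b^2(3-4y)\le\frac{(1-2y)^2}{3-4y}\le\frac{1-2y}3\le\frac{q-2}{3q}.
$$
Because $5q^2-11q+8>0$, the last quantity is smaller than $(3q-5)/\{4(q+1)\}$. That is the value at $b=\frac12$ of the function defining $\Gamma(q)$. In all cases, therefore, (3.1) gives $Q\le1+\Gamma(q)+\mathcal O(\rho)$.

**The matching networks.** Fix $b\in(0,1)$. Take $N_1$ perfectly correlated sites of unnormalized weight one. Add $N_2$ sites of weight $q$, independent of one another and of the cluster. Let $N_1,N_2\to\infty$ with $N_1/(N_1+qN_2)\to b$. Then
$$
\rho\to0,\qquad \bar v\to b^2,\qquad \chi\to\frac{b^2}{b+q(1-b)} .
$$
Substituting in (3.1) and taking the supremum over $b$ proves parts (i) and (iii) of Theorem 3.2. Letting $q\to\infty$ proves the optimality statement in Theorem 3.1.

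For part (ii), $y_i\ge1/q$ and the equality in (D.2) give $3\bar v-4\chi\le(3-4/q)\bar v$. When $q<4/3$ and $\liminf\bar v>0$, Eq. (3.1) yields $\limsup Q<1$. $\square$

**Proof of Proposition 2.3.** For (i) we use the splitting of [11]. It gives $\sqrt\varphi\le\|L\|+|x|$, so that
$$
\sqrt{v_0}\le\sqrt{v_2}+\rho\le2\sqrt{v_2}.
$$
Two equally weighted sites with $r_2=-r_1$ have $v_0=2\alpha a$ and $v_2=a/(2\alpha)$. The ratio $4\alpha^2$ tends to four as $\alpha\to1$.

For (ii), take two uncorrelated sites with mean zero, weights $1-\varepsilon$ and $\varepsilon$, and variances $\varepsilon^2$ and $1$. The pattern in which only the second site reports shows that $\operatorname{Var}(\widehat r)\ge\alpha a$. The first-order approximation is $\alpha^{-1}\sum_i\beta_i^2\operatorname{Var}(r_i)\le2\varepsilon^2/\alpha$, which tends to zero with $\varepsilon$. $\square$
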